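# The Rank Needed by the Factorization Bound for Maximum-Entropy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization bound for the maximum-entropy sampling problem can be calculated quickly by ADMM when the covariance matrix has low rank. We ask how much rank the bound really uses. For selecting $s$ of $n$ variables with absolute tolerance $\epsilon$, rank $(1+O(\epsilon^{1/3}))\lfloor s^2/4\rfloor/\epsilon$ always suffices, whatever the order, rank and conditioning of the matrix, and rank $\lfloor s^2/4\rfloor/\epsilon$ does not. We also give a deterministic algorithm that certifies the bound from the diagonal and $O(s^2/\epsilon)$ columns, and we prove that this order is optimal. As a consequence, Nikolov's $e^s$-approximation can be obtained in time linear in $n$. The main new tool is an extension of the matrix determinant lemma to the $\Gamma$-function.

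## 1 Introduction

Given a covariance matrix $C$ of order $n$, the maximum-entropy sampling problem (MESP) asks for a principal submatrix of order $s$ with greatest determinant. Exact algorithms use B&B (branch-and-bound), and the factorization bound is one of the main upper bounds available to them [7, 8].

Ponte, Fampa, Lee and Xu [21] calculate this bound by ADMM, to an absolute tolerance of $0.05$. Their bottleneck is an eigendecomposition of order $\operatorname{rank}(C)$ at every iteration. Experimenting with matrices truncated to $r$ principal components, they find that their advantage over a general-purpose solver fades as $r$ grows.

This suggests a question about the bound itself. *How far can the rank of an arbitrary covariance matrix be reduced, without changing its factorization bound by more than $\epsilon$?* By a reduction we mean any $\tilde C$ with $0\preceq\tilde C\preceq C$. This includes principal-component truncations, Nyström approximations and partial Cholesky factorizations. It is not evident that the answer can be bounded independently of $n$. We show that it can, and we determine it asymptotically.

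**Brief literature review.** The factorization bound is due to Nikolov [19], who proved that its integrality gap is at most $\log(s^s/s!)$. Li and Xie [15] improved this to $s\log(s/n)+\log\binom ns$, and gave a Frank–Wolfe algorithm whose rate depends on the conditioning of the data. See [5] for computation, and [14, 22] for strengthenings and a treatment by majorization. All methods that we know for calculating the bound work with the whole of $C$, or with a complete factorization of it. Greedy selection and local search can work column by column, but their guarantees on the log-determinant scale are of order $s\log s$ [6, 15, 17]. The same is true of the composable core-sets of [10]. Low-rank approximation from few entries is well developed for norm errors [4, 18].

When $\operatorname{rank}(C)=s$, the bound is a minimum-volume ellipsoid problem. For that case, the Fedorov–Wynn method was analyzed by Khachiyan [12] and by Kumar and Yıldırım [13], and it yields core-sets whose size grows with the dimension; see [24]. Dimension-free core-sets are known for enclosing balls [2]. Our algorithm follows the pattern of [12, 13]. What is new is an inequality that lets $s$ take the place of the dimension.

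**Organization and contributions.** In §2, we collect known facts. In §3, we prove a determinant lemma for the $\Gamma$-function. In §4, we show that the worst-case rank $R(s,\epsilon)$ needed for tolerance $\epsilon$ satisfies
$$
\frac{\lfloor s^2/4\rfloor}{\epsilon}<R(s,\epsilon)<\frac{s(s-1)}{2\epsilon}+s,
$$
and that the lower bound is asymptotically exact as $\epsilon\to0$, uniformly in $s$. The upper bounds are achieved by keeping a principal submatrix. Along the way, we extend the gap bounds of [15, 19] from submatrices of order $s$ to submatrices of every order.

In §5, we calculate the bound from $O(s^2/\epsilon)$ columns, for $\epsilon\le1$, and we round the result. We also show that no valid bounding method for MESP can always come within a small $\epsilon$ of the factorization bound while reading asymptotically fewer columns. In §6, we mention some remaining questions. Our results are theoretical, and we report no experiments.

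**Notation.** We mostly follow [21]. We let $N:=\{1,\dots,n\}$, and $S(x)$ is the support of $x$. The all-one vector and matrix are $\mathbf e$ and $J$, and $\mathbf e_i$ is a standard unit vector. We write $\lambda(X)$ for the non-increasing vector of eigenvalues of $X$, $\bullet$ for the trace inner product, $\oplus$ for the block-diagonal sum, and $\operatorname{ldet}$ for $\log\det$. Operation counts are in exact real arithmetic.

## 2 The factorization bound

Let $C\in\mathbb S^n_+$ and $2\le s\le\operatorname{rank}(C)$. The problem is
$$
z(C,s):=\max\{\operatorname{ldet}C[S,S]~:~S\subseteq N,\ |S|=s\}.\tag{MESP}
$$

The following definitions apply to every integer $s\geq1$. Let $X\in\mathbb S^k_+$ have rank at least $s$, let $\lambda:=\lambda(X)$, and let $\lambda_0:=+\infty$. By a lemma of Nikolov [19], there is a unique integer $j$, with $0\le j<s$, such that
$$
\lambda_j>\delta:=\frac1{s-j}\sum_{\ell>j}\lambda_\ell\ \ge\lambda_{j+1}.\tag{1}
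$$
Then $\Gamma_s(X):=\sum_{\ell\le j}\log\lambda_\ell+(s-j)\log\delta$. We put $\Gamma_s(X):=-\infty$ if $\operatorname{rank}(X)<s$. Note that $\Gamma_s(cX)=\Gamma_s(X)+s\log c$ for $c>0$. If $\operatorname{rank}(X)=s$, then $\exp\Gamma_s(X)$ is the product of the nonzero eigenvalues.

Write $C=FF^\top$, where $F\in\mathbb R^{n\times k}$ has rows $f_i^\top$. For $x\geq0$, let
$$
X(x):=F^\top\operatorname{Diag}(x)F,\qquad \varphi(x):=\Gamma_s(X(x)).
$$
The nonzero eigenvalues of $X(x)$ are those of $K(x):=\operatorname{Diag}(x)^{1/2}C\operatorname{Diag}(x)^{1/2}$, so $\varphi$ does not depend on $F$. Let $\mathcal Q:=\{x\ge0:\mathbf e^\top x=s\}$ and $\mathcal P:=\mathcal Q\cap[0,1]^n$. The *factorization bound* is
$$
\zeta(C):=\max\{\varphi(x)~:~x\in\mathcal P\}\ \ge z(C,s).\tag{DDFact}
$$

For $\Psi\succ0$, let $\Delta_s(\Psi)$ be minus the sum of the logarithms of its $s$ least eigenvalues.

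**Proposition 1** ([19]; [15, Lemma 3]). *For $X\in\mathbb S^k_+$ and $s\le k$,*
$$
\Gamma_s(X)=\inf_{\Psi\succ0}\ \{\Psi\bullet X+\Delta_s(\Psi)-s\}.
$$

When $\operatorname{rank}(X)<s$, this follows by letting $\Psi$ grow on the null space of $X$. So $\Gamma_s$ is concave, upper semicontinuous, and monotone in the semidefinite order. Rescaling $\Psi$, we also get
$$
\varphi(x)\le\Delta_s(\Psi)+s\log\max_{i\in N} f_i^\top\Psi f_i\,,\qquad\text{for all }x\in\mathcal Q,\ \Psi\succ0.\tag{2}
$$

For $\operatorname{rank}(X)\ge s$, let $\Psi(X)$ have the eigenvectors of $X$ and the eigenvalues $1/\max\{\lambda_\ell,\delta\}$. This is the dual matrix of [21, Appendix B]. It satisfies $\Psi(X)\bullet X=s$, $\Delta_s(\Psi(X))=\Gamma_s(X)$, and $\Psi(X)^{1/2}X\Psi(X)^{1/2}\preceq I$. For $x\ge0$ with $\varphi(x)$ finite, put $g_i(x):=f_i^\top\Psi(X(x))f_i$. Then
$$
\sum_{i\in N}x_ig_i(x)=s,\qquad x_ig_i(x)\le1,\qquad \zeta(C)\le\varphi(x)+s\log\max_{i\in N}g_i(x).\tag{3}
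$$

We also use the description of $\Gamma_s$ by majorization (see [19, 22]).

**Lemma 2.** *Let $X\in\mathbb S^k_+$, and let $\mu\ge0$ majorize $\lambda(X)$ and have exactly $s$ positive components. Then $X$ is a convex combination of matrices with spectrum $\mu$, and $\Gamma_s(X)\ge\sum_{\mu_\ell>0}\log\mu_\ell$. If $\operatorname{rank}(X)\geq s$, then equality holds for some such $\mu$.*

*Proof.* The vector $\lambda(X)$ is a convex combination of permutations of $\mu$ [16]. This gives the first claim, and concavity gives the second. For equality, take $\mu:=(\lambda_1,\dots,\lambda_j,\delta,\dots,\delta,0,\dots,0)$, with $s-j$ copies of $\delta$. ∎

## 3 A determinant lemma for the $\Gamma$-function

We begin with an inequality for Schur complements.

**Lemma 3.** *Let $Y\in\mathbb S^k_+$ have a positive-definite leading block $Y_{11}$ of order $j<s$, with Schur complement $V:=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$. Then*
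$$
\Gamma_s(Y)\ge\operatorname{ldet}Y_{11}+\Gamma_{s-j}(V).
$$

*Proof.* Let $q:=s-j$. We may assume that $\operatorname{rank}(V)\ge q$. By Lemma 2, $V$ is a convex combination of matrices $V_\nu\succeq0$ of rank $q$, each with $\Gamma_q(V_\nu)=\Gamma_q(V)$. So $Y$ is a convex combination of the matrices $Y_\nu:=Y+(0\oplus(V_\nu-V))$, which are positive semidefinite of rank $s$.

Now $\exp\Gamma_s(Y_\nu)$ is the sum of the order-$s$ principal minors of $Y_\nu$. These are all nonnegative, and those that include the first $j$ indices sum to $\det Y_{11}\cdot\exp\Gamma_q(V_\nu)$. Concavity of $\Gamma_s$ completes the proof. ∎

**Theorem 4.** *Let $X\in\mathbb S^k_+$ have rank at least $s$. Let $f\in\mathbb R^k$ and $t\in\mathbb R$ satisfy $X+tff^\top\succeq0$. Then*
$$
\exp\Gamma_s(X+tff^\top)\ \ge\ \bigl(1+t\,f^\top\Psi(X)f\bigr)\exp\Gamma_s(X).
$$

*Proof.* Take $j$ and $\delta$ from (1), and let $q:=s-j$. In an eigenbasis, $X=\Lambda\oplus D$, where $\Lambda$ has order $j$, $D\preceq\delta I$, and $\operatorname{Tr}D=q\delta$. Split $f=(a,b)$ accordingly. Put $\alpha:=a^\top\Lambda^{-1}a$ and $\beta:=\|b\|^2/\delta$, so that $f^\top\Psi(X)f=\alpha+\beta$. We may assume that $1+t(\alpha+\beta)>0$, and then $1+t\alpha>0$ too.

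The leading block $\Lambda+taa^\top$ of $X+tff^\top$ is therefore positive definite, with determinant $(1+t\alpha)\det\Lambda$. By the Sherman–Morrison formula, its Schur complement is
$$
V=D+\frac{t}{1+t\alpha}\,bb^\top .
$$
Let $\theta:=t\beta/(1+t\alpha)>-1$. Then $\operatorname{Tr}V=\delta(q+\theta)$, and the $\ell$ greatest eigenvalues of $V$ sum to at most $\delta(\ell+\max\{\theta,0\})$. So, for either sign of $\theta$, the vector $\delta(1+\theta,1,\dots,1,0,\dots,0)$ with $q$ positive components majorizes $\lambda(V)$. By Lemmas 2 and 3,
$$
\Gamma_s(X+tff^\top)\ge\operatorname{ldet}\Lambda+\log(1+t\alpha)+q\log\delta+\log(1+\theta).
$$
The right-hand side is $\Gamma_s(X)+\log(1+t(\alpha+\beta))$. ∎

For $s=k$, equality holds, and this is the matrix determinant lemma. In general, the theorem says that the log-concave function $\exp\Gamma_s$ is *convex* in every rank-one direction. We need two consequences.

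**Corollary 5.** *Let $x\in\mathcal Q$, with $\varphi(x)$ finite. Choose $c\ge1$ so that the numbers $\bar x_i:=\min\{cx_i,1\}$ sum to $s$. Then $\bar x\in\mathcal P$, $S(\bar x)=S(x)$, and $\varphi(\bar x)\ge\varphi(x)$.*

*Proof.* Such a $c$ exists because $|S(x)|\ge s$. Let $P:=\{i:cx_i>1\}$ and $p:=|P|\le s$. Starting from $cx$, lower the components in $P$ to $1$, one at a time. By Theorem 4 and (3), lowering a component from $v$ to $1$ multiplies $\exp\varphi$ by at least $1-(v-1)/v=1/v$. Therefore
$$
\varphi(\bar x)-\varphi(x)\ge(s-p)\log c-\sum_{i\in P}\log x_i\ge(s-p)\Bigl(1-\frac1c\Bigr)-\sum_{i\in P}(x_i-1).
$$
The last expression is zero, because $(s-p)/c=\sum_{i\notin P}x_i$. ∎

So the constraints $x\le\mathbf e$ do not affect the value of DDFact. This fact is closely related to [22, Theorem 3], on generalized scaling. We need the support-preserving form above.

**Corollary 6.** *Let $x\in\mathcal Q$, with $\varphi(x)$ finite, and suppose that $g_i(x)=e^u$ with $u\geq0$. Let $t:=1-e^{-u}$ and $x^+:=\frac{s}{s+t}(x+t\mathbf e_i)\in\mathcal Q$. Then*
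$$
\varphi(x^+)\ge\varphi(x)+\frac{u^2}{2+u}.
$$
*In particular, an optimal solution $x$ of DDFact has $g_i(x)\le1$ for all $i\in N$.*

*Proof.* By Theorem 4, the gain is at least $u-s\log(1+t/s)\ge u-1+e^{-u}$. The function
$$
(2+u)(u-1+e^{-u})-u^2=u-2+(2+u)e^{-u}
$$
vanishes at $0$ and has derivative $1-(1+u)e^{-u}\ge0$. This proves the inequality. For the last statement, an optimal solution of DDFact maximizes $\varphi$ over $\mathcal Q$, by Corollary 5. ∎

## 4 The rank needed for a given tolerance

Let $R(s,\epsilon)$ be the least $r$ such that every $C\succeq0$ of rank at least $s$, of any order, admits a $\tilde C$ with
$$
0\preceq\tilde C\preceq C,\qquad\operatorname{rank}(\tilde C)\le r,\qquad\zeta(\tilde C)\ge\zeta(C)-\epsilon.
$$
By monotonicity, we always have $\zeta(\tilde C)\le\zeta(C)$. Let $R'(s,\epsilon)$ be the least $r$ such that every such $C$ admits a $T\subseteq N$ with $|T|\le r$ and $\zeta(C[T,T])\ge\zeta(C)-\epsilon$.

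Given $T$, let $\Pi$ be the orthogonal projector onto the span of $\{f_i:i\in T\}$. The Nyström approximation $\tilde C:=F\Pi F^\top\preceq C$ has rank at most $|T|$, and it has $C[T,T]$ as a principal submatrix. So $\zeta(\tilde C)\ge\zeta(C[T,T])$, and hence $R\le R'$.

Principal components would not serve here. Take $C:=MI_s\oplus J\oplus\dots\oplus J$, with $r\geq s$ all-one blocks of order greater than $M$. Then $\zeta(C)\ge s\log M$. The truncation to $r$ principal components has factorization bound at most $0$, by (2) with $\Psi=I$.

### 4.1 An upper bound by diving

For $r\ge s$, define
$$
\xi(r):=\log\frac{r^s\,(r-s)!}{r!}=\sum_{\ell=0}^{s-1}\log\frac r{r-\ell}\ \le\ \frac{s(s-1)}{2(r-s+1)}.\tag{4}
$$

**Theorem 7.** *Let $s\le r\le n$. Start with $T:=N$. While $|T|>r$, solve DDFact for $C[T,T]$, and delete from $T$ an index at which the solution is least. At the end,*
$$
\zeta(C[T,T])\ge\zeta(C)-\xi(r)+\xi(n).
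$$

*Proof.* Consider a step with $|T|=p>s$, optimal solution $x$, and deleted index $i$. Then $x_i\le s/p<1$, and $g_i(x)\le1$ by Corollary 6. Set component $i$ to zero, and rescale the result to have sum $s$. By Theorem 4 and Corollary 5, the bound decreases by at most
$$
-\log(1-x_i)+s\log(1-x_i/s).
$$
This is nondecreasing in $x_i\in[0,1)$, and at $x_i=s/p$ it equals $\xi(p-1)-\xi(p)$. Now sum over $p=r+1,\dots,n$. ∎

For $r=s$, we have $\zeta(C[T,T])=\operatorname{ldet}C[T,T]$ and $\xi(s)-\xi(n)=s\log(s/n)+\log\binom ns$. So a complete dive achieves the gap bound of [15], and hence that of [19]. For ordinary determinants, backward deletion is a known device (see [1]), and $\xi(r)$ appears in the rounding of D-optimal designs [23].

### 4.2 The sharp upper bound

To improve the constant, we preserve some blocks of $X(x)$ exactly and approximate the others. The tool is a version of Maurey's lemma [20] with linear equations, proved in the manner of iterated rounding. For related results, see [3, 9].

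**Lemma 8.** *Let $x\in\mathcal P$, let $w_1,\dots,w_n$ lie in a Euclidean space, let $L>\sum_ix_i\|w_i\|$, and let $\sigma>0$. Let $H$ have $n$ columns and fewer than $d$ rows, one of them $\mathbf e^\top$. Then there is a $y\in\mathcal P$ with $S(y)\subseteq S(x)$, $Hy=Hx$,*
$$
\Bigl\|\sum_i(y_i-x_i)w_i\Bigr\|\le\sigma,\qquad\text{and}\qquad|S(y)|\le s+\bigl(L/\sigma+\sqrt d\bigr)^2 .
$$

*Proof.* Discard the indices outside $S(x)$, and choose $\omega_i>\|w_i\|$ with $\omega^\top x=L$. Put
$$
\kappa:=1+\frac{\sigma\sqrt d}L,\qquad h:=\frac{\sigma^2}{\kappa L},\qquad l_i:=\frac h{\omega_i}\Bigl\lfloor\frac{\omega_ix_i}h\Bigr\rfloor,\qquad u_i:=\min\Bigl\{1,\,l_i+\frac h{\omega_i}\Bigr\}.
$$
The polytope $\{y:\ l\le y\le u,\ Hy=Hx,\ \omega^\top y=L\}$ contains $x$ and lies in $\mathcal P$. On it, consider
$$
\Phi(y):=\Bigl\|\sum_i(y_i-x_i)w_i\Bigr\|^2+\kappa\sum_i\omega_i^2(y_i-l_i)(u_i-y_i).
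$$
Both terms are nonnegative, and $\Phi(x)\le\kappa hL=\sigma^2$.

Start at $y:=x$, and let $P:=\{i:l_i<y_i<u_i\}$. The directions supported on $P$ that preserve the equations form a subspace of dimension at least $|P|-d$. If $\Phi$ has negative curvature along one of them, move to the better endpoint of the corresponding segment of the polytope. This shrinks $P$ and does not increase $\Phi$. Repeat until no such direction remains.

In the variables $\omega_iy_i$, for $i\in P$, the quadratic part of $\Phi$ has matrix $W-\kappa I$, where $W$ is the Gram matrix of the vectors $w_i/\omega_i$. So, at termination, at least $|P|-d$ eigenvalues of $W$ are at least $\kappa$. Because $\operatorname{Tr}W\le|P|$, we get
$$
|P|\le d\kappa/(\kappa-1)=d+\sqrt d\,L/\sigma .
$$
Each remaining index of $S(y)$ has $y_i=1$ or $\omega_iy_i\ge h$. There are at most $s$ of the first kind, and at most $L/h=L^2/\sigma^2+\sqrt d\,L/\sigma$ of the second. ∎

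The next theorem applies to every feasible point, and it preserves $m\geq0$ given linear forms. So it also covers MESP with side constraints.

**Theorem 9.** *Let $0<\epsilon\le10^{-3}$ and $\tau:=\epsilon^{1/3}$. Let $A\in\mathbb R^{m\times n}$, and let $x\in\mathcal P$, with $\varphi(x)$ finite. Then there is a $y\in\mathcal P$ with $S(y)\subseteq S(x)$, $Ay=Ax$, $\varphi(y)\ge\varphi(x)-\epsilon$, and*
$$
|S(y)|\le s+\left(\sqrt{\frac{\lfloor s^2/4\rfloor+\tau s^2}{(1-5\tau)\,\epsilon}}+\sqrt{2s^2+m+1}\right)^{2}.
$$

*Proof.* Take $j$ and $\delta$ from (1) for $X(x)$, and let $q:=s-j$. After scaling and rotating $F$, we have $\delta=1$ and $X(x)=\Lambda\oplus D$, with non-increasing diagonal blocks, $D\preceq I$, and $\operatorname{Tr}D=q$. Thus $\varphi(x)=\operatorname{ldet}\Lambda$. Writing $f_i=(\Lambda^{1/2}a_i,\,b_i)$, we have
$$
\sum_ix_ia_ia_i^\top=I_j,\qquad\sum_ix_ia_ib_i^\top=0,\qquad\sum_ix_ib_ib_i^\top=D.
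$$
Split $D=D_1\oplus D_2$, where $D_1$ holds the eigenvalues greater than $1/2$. Its order is at most $2q-1$.

*Choice of $y$.* Let the equations $Hy=Hx$ fix the values of $Ay$, of $\mathbf e^\top y$, of $\sum_iy_ia_ia_i^\top$, and of both the trace and the $D_1$-block of $\sum_iy_ib_ib_i^\top$. The number of equations is at most
$$
m+2+\binom{j+1}2+\binom{2q}2\le m+2s^2 .
$$
Let $w_i:=(a_ib_i^\top,\ \sqrt\tau\,b_ib_i^\top)$, with the Frobenius norm. Then $\|w_i\|=\|b_i\|(\|a_i\|^2+\tau\|b_i\|^2)^{1/2}$, and the Cauchy–Schwarz inequality gives
$$
\Bigl(\sum_ix_i\|w_i\|\Bigr)^2\le q(j+\tau q)<\lfloor s^2/4\rfloor+\tau s^2=:L^2 .
$$
Lemma 8, with $\sigma^2:=(1-5\tau)\epsilon$ and $d:=2s^2+m+1$, provides a $y$ with the stated support size.

*Value of $y$.* Put $B:=\sum_iy_ia_ib_i^\top$ and $E:=\sum_iy_ib_ib_i^\top-D$. Then
$$
\beta:=\|B\|_F^2\le(1-5\tau)\epsilon,\qquad\|E\|_F\le\sigma/\sqrt\tau\le\tau\le1/10 .
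$$
The leading block of $X(y)$ is $\Lambda$. Its Schur complement is $V=D+E-B^\top B$, which has trace $q-\beta$. Partition $E$ like $D_1\oplus D_2$. We have $E_{11}=0$ and $D_2+E_{22}\preceq\frac34I$, so
$$
V-I\ \preceq\ \begin{bmatrix}0&E_{12}\\E_{12}^\top&-\frac14I\end{bmatrix}\ \preceq\ \begin{bmatrix}4E_{12}E_{12}^\top&0\\0&0\end{bmatrix}.
$$
The last matrix is positive semidefinite, with trace at most $2\|E\|_F^2\le\gamma:=2\tau^2$. So the $\ell$ greatest eigenvalues of $V$ sum to at most $\ell+\gamma$.

If $q\ge2$, it follows that $(1+\gamma,1,\dots,1,1-\beta-\gamma,0,\dots,0)$, with $q$ positive components, majorizes $\lambda(V)$. By Lemma 2,
$$
\exp\Gamma_q(V)\ge1-\beta-\beta\gamma-\gamma^2\ge1-\epsilon+\epsilon(\tau-2\tau^2)\ge1-\epsilon+\epsilon^2/2\ge e^{-\epsilon}.
$$
If $q=1$, then $\exp\Gamma_1(V)=1-\beta$, and the same bound holds. Lemma 3 now gives $\varphi(y)\ge\operatorname{ldet}\Lambda-\epsilon$. ∎

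### 4.3 The lower bound

The next result holds against all reductions, and not only against principal submatrices. We use Jung's theorem [11]: a subset of $\mathbb R^p$ with diameter at most $\sqrt2$ lies in a ball of squared radius $p/(p+1)$.

**Theorem 10.** *Let $1\le j<s\le r$ and $\eta>0$. There is a $C\succ0$ such that every $\tilde C$ with $0\preceq\tilde C\preceq C$ and $\operatorname{rank}(\tilde C)\le r$ satisfies*
$$
\zeta(\tilde C)\le\zeta(C)-(s-j)\log\frac r{r-j}+\eta .
$$

*Proof.* Let $n\geq r$ be a multiple of $j$, and let $M>s^2$; both will be taken large. Let $C$ be the direct sum of $j$ copies of the matrix $I+MJ$ of order $n/j$. For $x=(s/n)\mathbf e$, the matrix $K(x)$ has $j$ eigenvalues greater than $Ms/j$, and the others equal $s/n$. So
$$
\zeta(C)\ge j\log\frac{Ms}j+(s-j)\log\frac{s(1-j/n)}{s-j}.\tag{5}
$$

Now take any $x\in\mathcal P$, and let $Z:=\operatorname{Diag}(\lambda_1,\dots,\lambda_r)$ hold the $r$ greatest eigenvalues of $K(x)$. By monotonicity of eigenvalues and of $\Gamma_s$, the objective value of $x$ for $\tilde C$ is at most $\Gamma_s(Z)$. In view of (5), it suffices to prove that, for $M$ large and every $x\in\mathcal P$,
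$$
\Gamma_s(Z)\le j\log\frac{(M+1)s}j+(s-j)\log\frac{s(1-j/r)}{s-j}.\tag{6}
$$

Let $K_1,\dots,K_j$ be the blocks of $K(x)$, and let $m_i$ be the sum of the components of $x$ in block $i$. Then $Mm_i\le\lambda_1(K_i)\le\operatorname{Tr}K_i=(M+1)m_i$. So the eigenvalues of $K(x)$ other than $\lambda_1(K_1),\dots,\lambda_1(K_j)$ sum to at most $s$.

*Case 1: some $m_i\le M^{-1/2}$.* Let $\Psi$ be diagonal, with entries $1/\max\{\lambda_\ell,s\}$. Then $\Psi\bullet Z\le j+1\le s$. By Proposition 1,
$$
\Gamma_s(Z)\le\Delta_s(\Psi)\le(j-\tfrac12)\log M+s\log(2s),
$$
which implies (6) for large $M$.

*Case 2: all $m_i>M^{-1/2}$.* Each $\lambda_1(K_i)$ exceeds $s$, so these are the $j$ greatest eigenvalues of $K(x)$. Let block $i$ contribute $p_i\ge1$ eigenvalues to $Z$, so that $\sum_ip_i=r$. We claim that
$$
\sum_{\ell=2}^{p_i}\lambda_\ell(K_i)\le m_i(1-1/p_i).\tag{7}
$$

Write the part of $x$ in block $i$ as $m_i\pi$, where $\pi$ is a probability vector. Let $\Pi:=I-\sqrt\pi\sqrt\pi^{\top}$, with componentwise square roots. By interlacing, $\lambda_{\ell+1}(K_i)\le\lambda_\ell(\Pi K_i\Pi)$. Moreover, $\Pi K_i\Pi=m_i\Pi\operatorname{Diag}(\pi)\Pi$ has the same spectrum as $m_i\Sigma$, where $\Sigma:=\operatorname{Diag}(\pi)-\pi\pi^\top$.

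Now $\Sigma$ is the covariance matrix of a standard unit vector drawn according to $\pi$. The sum of its $p_i-1$ greatest eigenvalues is the total variance of an orthogonal projection of that vector onto a space of dimension $p_i-1$. The projected points have diameter at most $\sqrt2$. Their total variance is at most the squared radius of any ball containing them, so Jung's theorem gives (7).

Let $\mu\le s/j$ be the geometric mean of the $m_i$. The arithmetic–geometric mean inequality, used twice, gives $\sum_im_i/p_i\ge j^2\mu/r$. So, by (7),
$$
\sum_{\ell=j+1}^r\lambda_\ell\le(s-j)\bar\delta,\qquad\text{where }\ \bar\delta:=\frac{s-j^2\mu/r}{s-j}\in(0,s].
$$
Proposition 1, with $\Psi:=\operatorname{Diag}(1/\lambda_1,\dots,1/\lambda_j,1/\bar\delta,\dots,1/\bar\delta)$, yields
$$
\Gamma_s(Z)\le j\log((M+1)\mu)+(s-j)\log\bar\delta .
$$
The derivative of the right-hand side in $\mu$ has the sign of $1-j\mu/r$, which is nonnegative for $\mu\le s/j$. Substituting $\mu=s/j$ gives (6). ∎

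We can now answer our question.

**Corollary 11.** *For all $s\ge2$ and $\epsilon>0$,*
$$
\frac{\lfloor s^2/4\rfloor}\epsilon<R(s,\epsilon)\le R'(s,\epsilon)<\frac{s(s-1)}{2\epsilon}+s.
$$
*As $\epsilon\to0$, both $R$ and $R'$ equal $(1+O(\epsilon^{1/3}))\lfloor s^2/4\rfloor/\epsilon$, with an absolute implied constant. For $s=2$, both equal $\lceil1/(1-e^{-\epsilon})\rceil$.*

*Proof.* Clearly $R\ge s$. For $j:=\lfloor s/2\rfloor$ and $r\geq s$, we have $(s-j)\log\frac r{r-j}>\lfloor s^2/4\rfloor/r$, so Theorem 10 gives the lower bound. Theorem 7 and (4) give the upper bound. The asymptotic statement follows from Theorem 9, with $m=0$ and $x$ optimal. For $s=2$, we have $\xi(r)=\log\frac r{r-1}$, so Theorems 7 and 10 match exactly. ∎

## 5 Calculating the bound from few columns

### 5.1 The algorithm

The quantities in (3) do not require a factorization. Suppose that $S(x)\subseteq T$, and let $G:=\operatorname{Diag}(x_T)^{1/2}$. Let $(\lambda_\ell,v_\ell)$ be the orthonormal eigenpairs of $G\,C[T,T]\,G$. They determine $j$, $\delta$ and $\varphi(x)$. For $\ell\le j$, the corresponding unit eigenvector of $X(x)$ is $F[T,\cdot]^\top Gv_\ell/\sqrt{\lambda_\ell}$. Therefore
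$$
g_i(x)=\frac{C_{ii}}\delta-\sum_{\ell=1}^j\Bigl(\frac1\delta-\frac1{\lambda_\ell}\Bigr)\frac{\bigl(C[i,T]\,Gv_\ell\bigr)^2}{\lambda_\ell},\qquad i\in N.\tag{8}
$$
This uses only the diagonal of $C$ and the columns indexed by $T$. The algorithm is as follows.

1. Do $s$ steps of Cholesky factorization, always pivoting on a greatest remaining diagonal entry. Let $T$ be the set of pivots, let $x$ be its incidence vector, and let $U:=\varphi(x)+s\log s$.
2. Using (8), find an $i$ that maximizes $g_i(x)$. Let $u:=\log g_i(x)$ and $U:=\min\{U,\varphi(x)+su\}$.
3. If $U-\varphi(x)\le\epsilon$, return $U$ and the point $\bar x$ of Corollary 5.
4. Add $i$ to $T$, and replace $x$ by the point $x^+$ of Corollary 6.
5. Optionally, replace $x$ by any point of $\mathcal Q$ that is supported in $T$ and has no smaller value. Go to step 2.

In step 5 we may, for example, run the ADMM of [21] on $C[T,T]$ and keep its projected iterate if that is an improvement. Its eigendecompositions then have order at most $|T|$, whatever the rank of $C$.

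**Theorem 12.** *Let $0<\epsilon\le s\log s$. The algorithm reads the diagonal and at most*
$$
\bar r:=s+\left\lceil\frac{2s^2}\epsilon+s\log\frac{s\log s}\epsilon\right\rceil
$$
*columns of $C$. It returns $U$ and a point $\bar x\in\mathcal P$, supported in $T$, with*
$$
U-\epsilon\le\varphi(\bar x)\le\zeta(C)\le U.
$$
*Apart from step 5, it uses $O(ns\bar r^2)$ operations and at most $\bar r$ eigendecompositions of order at most $\bar r$.*

*Proof.* We first check the initial $U$. Let $d_1\ge\dots\ge d_s>0$ be the pivot values, so that $\varphi(x)=\sum_\ell\log d_\ell$. Let $q_1,\dots,q_s$ be the Gram–Schmidt orthonormalization of the pivot rows of $F$. By the pivoting rule, every $f_i$ has squared distance at most $d_\ell$ from the span of $q_1,\dots,q_{\ell-1}$. Let $\Psi$ have eigenvalue $1/d_\ell$ on $q_\ell$, for $\ell<s$, and eigenvalue $1/d_s$ on the orthogonal complement of these vectors. Then $\Delta_s(\Psi)=\varphi(x)$, and $f_i^\top\Psi f_i\le s$ for all $i$. So $U\ge\zeta(C)$, by (2).

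By (3), step 2 has $u\ge0$, and it preserves $U\ge\zeta(C)$. With Corollary 5, this proves the inequalities for the output.

Let $h_t:=(U-\varphi(x))/s$ at pass $t=0,1,\dots$ through step 3. Then $h_0\le\log s$, and $0\le h_t\le u$ at each pass. Because $U$ never increases and $u^2/(2+u)$ is increasing, Corollary 6 gives
$$
h_{t+1}\le h_t-\frac{h_t^2}{s(2+h_t)}.
$$
The function $\psi(h):=2/h-\log h$ is convex and decreasing, with $\psi'(h)=-(2+h)/h^2$. So $\psi(h_{t+1})\ge\psi(h_t)+1/s$ whenever $h_{t+1}>0$. If pass $t$ does not stop, then $h_t>\epsilon/s$, and hence
$$
t<s\bigl(\psi(\epsilon/s)-\psi(\log s)\bigr)<\frac{2s^2}\epsilon+s\log\frac{s\log s}\epsilon .
$$
So step 4 is executed at most $\bar r-s$ times, and each execution requires at most one new column. Step 1 costs $O(ns^2)$ operations. Each execution of step 2 costs one eigendecomposition and $O(ns|T|)$ further operations. ∎

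For $\epsilon\le1$, we have $\bar r=O(s^2/\epsilon)$. The iteration bound involves neither $n$ nor any property of $C$.

### 5.2 Rounding

Theorem 4 also lets us round the output, with no further access to $C$.

**Corollary 13.** *From the output of the algorithm, using a number of operations and eigendecompositions (of order at most $\bar r$) that is polynomial in $s$ and $1/\epsilon$, we can find an $S\subseteq T$ with $|S|=s$ and*
$$
\operatorname{ldet}C[S,S]\ \ge\ z(C,s)-\log(s^s/s!)-2\epsilon .
$$

*Proof.* Let $M:=\lceil|T|/\epsilon\rceil$, $y_i:=\lceil M\bar x_i\rceil$, and $p:=\mathbf e^\top y\le Ms+|T|$. By monotonicity, $\varphi(y)\ge\varphi(\bar x)+s\log M$.

While $\mathbf e^\top y>s$, subtract $1$ from a positive component with least $g_i(y)$. By (3), $g_i(y)\le s/\mathbf e^\top y$. So, by Theorem 4, the whole process multiplies $\exp\varphi$ by at least $\prod_{\ell=s+1}^p(1-s/\ell)=1/\binom ps$.

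The final $y$ is integer, has sum $s$, and has finite value. So it is the incidence vector of a set $S$ of size $s$. To conclude, note that $\binom ps\le p^s/s!\le M^se^\epsilon s^s/s!$, and that $\varphi(\bar x)\ge z(C,s)-\epsilon$. ∎

Because $s^s/s!\le e^s/\sqrt{2\pi s}$, the choice $\epsilon:=1/2$ gives a determinant within a factor $e^s$ of the optimum. This is the guarantee of [19], obtained deterministically from $O(ns^2)$ entries of $C$, with work linear in $n$.

### 5.3 The number of columns is optimal

We say that $T\subseteq N$ *certifies* $U$ if $z(C',s)\le U$ for every $C'\succeq0$ that agrees with $C$ on the diagonal and in the columns $T$. Consider any algorithm, deterministic or randomized, that reads the diagonal and some columns, and whose output is always a valid upper bound for MESP. On each run, the columns that it reads must certify its output, whichever relaxation it uses.

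**Theorem 14.** *Let $s\ge2$, $j:=\lfloor s/2\rfloor$, and $0<\epsilon\le j/8$. There is a $C\succeq0$, of order $O(s^2/\epsilon)$, such that every $T$ that certifies $\zeta(C)+\epsilon$ has $|T|\ge j^2/(16\epsilon)$.*

*Proof.* Let $a:=j/(2\epsilon)\ge4$, $q:=\lceil a\rceil$, $M:=2q$, and $\theta:=1-1/q$. The rows of $F$ form $j$ groups, lying in mutually orthogonal spaces. Each space has an orthonormal basis $v,w,u_1,\dots,u_q$, and its group consists of:

- two copies (*twins*) of $\sqrt M\,v+u_\ell$, for each $\ell=1,\dots,q$;
- the two vectors $\sqrt M\,v\pm\sqrt{1-2/q}\;w$.

If $s$ is odd, we add one row of squared norm $2\theta$, orthogonal to all of these spaces.

In each group, let $c:=\sqrt M\,v+\frac1q\sum_\ell u_\ell$, so that $\|c\|^2=M+1/q$. A twin equals $c$ plus a vector orthogonal to $c$ of squared norm $\theta$. Each of the other two vectors has a component along $c$ of norm $M/\|c\|\le\|c\|$. Its component orthogonal to $c$ has squared norm $1-2/q+M-M^2/\|c\|^2\le\theta$.

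Let $\Psi$ have eigenvalue $1/(2\|c\|^2)$ on the $j$ vectors $c$, and eigenvalue $1/(2\theta)$ on their orthogonal complement. Then $f_i^\top\Psi f_i\le1$ for all $i$. Also, $\|c\|^2\theta/M=(1+\frac1{2q^2})(1-\frac1q)\le e^{-1/q}$. So (2) gives
$$
\zeta(C)\le j\log(4M)+(s-2j)\log(2\theta)-j/q.\tag{9}
$$

Suppose that $T$ meets all $q$ pairs of twins in exactly $p$ of the groups, so that $|T|\ge pq$. In each other group, take a pair that $T$ misses, and replace one of its members by $\sqrt M\,v-u_\ell$. This changes only the inner product within that pair. So the new Gram matrix $C'$ agrees with $C$ on the diagonal and in the columns $T$.

Now select the modified pairs, each of which has Gram determinant $4M$. In each of the remaining $p$ groups, select the two non-twins, which have Gram determinant $4M(1-2/q)$. Also select the extra row if $s$ is odd. Comparing this solution with (9), we obtain
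$$
\epsilon\ \ge\ z(C',s)-\zeta(C)\ \ge\ \frac jq+p\log\Bigl(1-\frac2q\Bigr)\ \ge\ \frac jq-\frac{2p}{q-2}.
$$
Hence $pq\ge\frac\epsilon2(q-2)(2a-q)$. This expression is increasing in $q\in[a,a+1]$, so
$$
|T|\ge\frac\epsilon2(a-2)a\ge\frac{\epsilon a^2}4=\frac{j^2}{16\epsilon}.\qquad∎
$$

Adding zero rows to $F$ gives the same conclusion for every larger $n$. So, for $\epsilon\le1/8$, the column count of Theorem 12 is optimal up to an absolute constant.

## 6 Next steps

At the tolerance $0.05$ of [21], Corollary 11 places the worst-case rank between about $5s^2$ and $10s^2$. So our guarantees are informative when $n$ is very large compared with $s$, as in selecting a few sites from a fine spatial grid. They promise no saving on the instances of [21] with $n=2000$ and $s\ge50$. The algorithm stops as soon as it has a certificate, and it would be useful to learn how many columns it needs in practice, particularly with ADMM in step 5.

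For $s\geq 3$ and tolerances that are not small, a factor of about two remains between the leading terms in Corollary 11, and we do not know the exact value of $R(s,\epsilon)$. We also leave open the number of columns needed in the presence of side constraints, and for the augmented factorization bound of [14]. In the first case, Theorem 9 supplies sparse near-optimal solutions, but the one-column step of Corollary 6 need not be feasible.

## References

[1] H. Avron, C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34 (2013).

[2] M. Bădoiu, K.L. Clarkson. Optimal core-sets for balls. *Comput. Geom.* 40 (2008).

[3] N. Bansal. On a generalization of iterated and randomized rounding. *STOC* (2019).

[4] Y. Chen, E.N. Epperly, J.A. Tropp, R.J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.

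[5] Z. Chen, M. Fampa, J. Lee. On computing with some convex relaxations for the maximum-entropy sampling problem. *INFORMS J. Comput.* 35 (2023).

[6] A. Çivril, M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoret. Comput. Sci.* 410 (2009).

[7] M. Fampa, J. Lee. *Maximum-Entropy Sampling: Algorithms and Application.* Springer (2022).

[8] M. Fampa, J. Lee. Recent advances in maximum-entropy sampling. arXiv:2507.05066.

[9] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

[10] P. Indyk, S. Mahabadi, S. Oveis Gharan, A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. *SODA* (2020).

[11] H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.* 123 (1901).

[12] L.G. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21 (1996).

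[13] P. Kumar, E.A. Yıldırım. Minimum-volume enclosing ellipsoids and core sets. *J. Optim. Theory Appl.* 126 (2005).

[14] Y. Li. The augmented factorization bound for maximum-entropy sampling. *IPCO* (2025).

[15] Y. Li, W. Xie. Best principal submatrix selection for the maximum entropy sampling problem: scalable algorithms and performance guarantees. *Oper. Res.* 72 (2024); arXiv:2001.08537.

[16] A.W. Marshall, I. Olkin, B.C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer (2011).

[17] S. Massei. Some algorithms for maximum volume and cross approximation of symmetric semidefinite matrices. arXiv:2007.04858.

[18] C. Musco, D.P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. arXiv:1704.03371.

[19] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC* (2015); arXiv:1412.0036.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–1981).

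[21] G. Ponte, M. Fampa, J. Lee, L. Xu. ADMM for 0/1 D-optimality and maximum-entropy sampling relaxations. arXiv:2411.03461.

[22] L. Shen, F. Kılınç-Karzan. From majorization to scaling: advancing convex relaxations of maximum entropy sampling problem. arXiv:2604.10363.

[23] M. Singh, W. Xie. Approximation algorithms for D-optimal design. *Math. Oper. Res.* 45 (2020).

[24] M.J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms.* SIAM (2016).
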